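# Tight Competitive Ratios for Recommendations at Checkout with Large Inventories or Small Purchase Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with limited stock recommends add-ons to customers who are checking out a primary item. Selling an item as an add-on may later turn away customers who came for it, and their add-on purchases are lost as well. Chen, Ma, Simchi-Levi, and Xin (2024) placed the best competitive ratio for this problem between 1/4 and 0.43, under adversarial arrivals and against a linear programming benchmark. We determine the ratio exactly in two regimes. As inventories grow, it tends to $1/\kappa\approx0.3178$, where $\kappa>1$ solves $\kappa=2+\ln\kappa$. We also find this limit for every menu of discounts that depend on the primary item. With one discount per item, at least $b$ units of each item, and vanishing purchase probabilities, the ratio is an explicit constant $c_b$. It rises from $c_1\approx0.292$ toward $1/\kappa$ exponentially fast. Against the optimal clairvoyant policy, with one discount per item, vanishing probabilities, and unrestricted inventories, the ratio lies between 0.313 and 0.318. The exact ratio remains open when inventories are small and purchase probabilities are large.

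**Keywords:** revenue management • add-on recommendations • online algorithms • competitive ratio

## 1. Introduction

Online retailers often recommend products after the customer has chosen something to buy. The cart shows what she needs, so a camera prompts an offer of a lens. The same lens may be what a later customer comes for, and her checkout is an occasion to sell a tripod. Each unit of stock is therefore both something to sell and a means of reaching further demand.

Chen et al. [4] introduced a model of this effect and showed that a constant fraction of the optimal revenue can be earned without forecasts. For online assortment planning without primary items, the best such fraction under large inventories is $1-1/e$, attained by inventory balancing [7]. This paper finds the corresponding constants and algorithms for recommendations at checkout.

### 1.1. Model and Main Tension

Customers arrive in an adversarial order. Each requests a primary item and buys it if it is in stock. Only then can the firm show her an assortment of add-ons, from which she buys at most one. Her choice probabilities are determined by her primary item.

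The firm must balance its add-on sales across items, because it does not know which items future customers will accept. It must also protect part of each item for primary demand. These tasks interact: the stock that one item protects is the supply of customers with which other items are balanced.

### 1.2. Performance Metric and Main Results

As in [4], the competitive ratio is the worst-case ratio of expected revenue to the value of a linear program (LP) that knows the arrivals. We prove three results.

1. **Large inventories (Theorem 1).** For arbitrary purchase probabilities, the optimal ratio tends to $1/\kappa\approx0.3178$ as the smallest inventory grows. We give the limit for every finite menu of discounts that depend on the primary item. If each item's add-on prices lie within a factor $R$, the limit is $1/(\kappa+\ln R)$. For large inventories, this answers the third and fourth questions in [4, Section 7].
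2. **Every inventory level (Theorem 2).** With one discount per item and vanishing purchase probabilities, we find the optimal ratio $c_b$ for every minimum inventory $b$. Three units already give more than 98% of the large-inventory ratio.
3. **The clairvoyant benchmark (Theorem 3).** With one discount per item and vanishing probabilities, an online algorithm earns 0.313 of the revenue of the best policy that knows the arrivals, whatever the inventories. No algorithm guarantees more than $1/\kappa$ on this class.

### 1.3. Directly Related Existing Results

Chen et al. [4] obtain a ratio of $1/4-\varepsilon$ by acting greedily while keeping each item's expected add-on sales below half of its stock. They prove an upper bound of 0.43, and of 1/2 under large inventories. They also suggest that large inventories and exponential penalties do not help. Our results show that large inventories strictly raise the optimal ratio, and that an exponential penalty with a protection level attains the limit.

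We use several earlier ideas. Exponential penalties come from [7, 10, 14], and dividing revenue between the item and the customer comes from [3, 5]. Our treatment of menus adapts the piecewise exponential bid prices and multiphase instances of Ma and Simchi-Levi [12], who build on Ball and Queyranne [2]. Abolhassani et al. [1] study balancing when the number of arrivals is scaled relative to capacity.

Tracking an item's *load*, its accumulated purchase probability, is due to Mehta and Panigrahi [13], as is the description of sales by exponential thresholds. Comparing two policies through shared thresholds follows Goyal and Udwani [8].

### 1.4. New Algorithmic Techniques

For large inventories, a bid price and a booking limit suffice. For small inventories, we protect stock in expectation, as in [4], but by capping each item's load. This requires no simulation of the past.

Like [4], we let each customer's decision evolve in continuous time. We stop that evolution at an *exponential* time. Every item then sells as a Poisson process in its own load, and the protected stocks of different items are uncorrelated martingales, however the assortments adapt.

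### 1.5. New Analytical Bounds and Comparison with Literature

Our upper bounds chain together many copies of the triangular instance of [11]. The most heavily exposed items of one copy become the primary items of the next. We price leftover stock so that its cost in one copy cancels its benefit in the next, and the resulting inequalities telescope.

**Table 1.** Optimal competitive ratios. Unless noted, there is one discount per item and the benchmark is the LP.

| Setting | Chen et al. [4] | This paper |
|---|---|---|
| Large inventories | between 1/4 and 1/2 | $1/\kappa\approx0.3178$ |
| Large inventories, add-on prices within a factor $R$ | posed as open | $1/(\kappa+\ln R)$ |
| Inventories at least $b$, vanishing probabilities | at least 1/4 | $c_b$ |
| Vanishing probabilities, clairvoyant benchmark | at least 1/4 | between 0.313 and 0.318 |
| Unrestricted | between 1/4 and 0.43 | at most $c_1\approx0.292$ |

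### 1.6. Other Related Work

Vanishing probabilities are a standard regime in online matching with stochastic rewards [8, 9, 13]. For arbitrary probabilities, Udwani [16] recently beat 1/2 against the best offline policy. Multistage offers are studied in [6], and learning with add-on discounts in [15].

### 1.7. Outline of the Paper

Section 2 states the model and theorems and constructs the hard instances. Section 3 gives the algorithms for the LP benchmark, and Section 4 analyzes them. Section 5 treats the clairvoyant benchmark, and Section 6 concludes. Appendix A contains the remaining calculations.

## 2. Model Specification

There are $n$ items, and item $j$ starts with $b_j$ units. A customer of type $i$ is *served* if item $i$ is in stock, in which case she buys it at the full price $r_i$. The firm cannot refuse this sale. Otherwise she leaves.

### 2.1. Choice Functions and Prices for Add-ons

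A served customer of type $i$ is shown a set $A\in\mathcal A_i$ of other items that are in stock. She buys at most one of them, choosing $j\in A$ with probability $q_{ij}(A)$. We make the assumptions of [4]:

- The family $\mathcal A_i$ is nonempty and downward closed.
- If $j\in A\subseteq A'\in\mathcal A_i$, then $q_{ij}(A)\ge q_{ij}(A')$.
- An oracle maximizes $\sum_j w_jq_{ij}(A)$ over $\mathcal A_i$ for any weights $w\ge0$.

By the first two assumptions, a maximizer can be chosen to contain no item of weight zero. We always choose it so.

Add-on $j$ sells to type $i$ at price $r_{ij}\in[0,r_j]$. The instance is **single-discount** if $r_{ij}=r'_j$ for all $i$, which is the model of [4]. It **has menu** $P=\{\rho_1<\dots<\rho_m\}\subset(0,\infty)$ if there are scales $\alpha_j\ge0$ such that $r_{ij}=\alpha_j\rho_{ij}$ with $\rho_{ij}\in P$. Single-discount instances have menu $\{1\}$.

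### 2.2. Problem Definition and Main Results

An online algorithm knows the instance but not the future arrivals. The arrival sequence is fixed in advance, and $\mathsf{ALG}$ denotes the algorithm's expected revenue on it.

Let $a_i$ be the number of arrivals of type $i$. For variables $y_i(A)\ge0$, put
$$y_i=\sum_Ay_i(A),\qquad z_{ij}=\sum_Aq_{ij}(A)y_i(A),\qquad z_j=\sum_iz_{ij}.$$
The LP of [4], aggregated by type, is
$$\mathsf{OPT}=\max\Big\{\sum_jr_jy_j+\sum_{i,j}r_{ij}z_{ij}\ :\ y_j\le a_j,\ \ y_j+z_j\le b_j\ \text{ for all }j\Big\}.\tag{1}$$

Let $\mathsf{CL}$ be the best expected revenue of a *clairvoyant* policy, which knows the arrivals but not the outcomes of future offers. The expected offer counts of any policy are feasible in (1), so $\mathsf{CL}\le\mathsf{OPT}$.

For a menu $P$, put $\rho_0=0$ and
$$d_k=1-\frac{\rho_{k-1}}{\rho_k},\qquad u_k(\zeta)=-\ln(1-\zeta d_k),\qquad c(P)=\max_{0<\zeta<1}\frac{\zeta}{1+\sum_{k=1}^mu_k(\zeta)}.\tag{2}$$

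**Theorem 1.** *Fix a menu $P$ and an integer $b\ge1$.*

*(a) A deterministic online algorithm has $\mathsf{ALG}\ge(c(P)-1/b)\,\mathsf{OPT}$ on every instance with menu $P$ and inventories at least $b$.*

*(b) For every $\varepsilon>0$, there is an instance with menu $P$ and all inventories equal to $b$ on which no randomized online algorithm has ratio above $c(P)+\varepsilon$.*

**Corollary 1.** *Let $\kappa\approx3.146$ be the root of $\kappa=2+\ln\kappa$ above 1. As the minimum inventory grows, the optimal ratio for single-discount instances tends to $1/\kappa$. For instances in which each item's add-on prices lie within a factor $R$, it tends to $1/(\kappa+\ln R)$.*

Let $\Pi(\lambda)$ be a Poisson variable with mean $\lambda$. Define
$$H_b(\ell)=\frac{\mathbb E\min\{\Pi(b\ell),b\}}b,\qquad \Gamma_b(\beta)=\int_0^{1-\beta}e^{-H_b^{-1}(x)/\beta}\,dx,\qquad c_b=\max_{0<\beta<1}\Gamma_b(\beta).\tag{3}$$
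The function $H_b$ is increasing and concave, with $H_b'(\ell)=\Pr[\Pi(b\ell)<b]$.

**Theorem 2.** *Fix an integer $b\ge1$, $\delta\in(0,1]$, and $\varepsilon>0$. Consider single-discount instances in which $b_j\ge b$ and $q_{ij}(A)\le\delta b_j$ for all $i,j,A$.*

*(a) An online algorithm has $\mathsf{ALG}\ge(c_b-3\sqrt\delta-\varepsilon)\,\mathsf{OPT}$ on all of them.*

*(b) On one of them, no randomized online algorithm has ratio above $c_b+\varepsilon$.*

**Proposition 1.** *For each $\beta$, $\Gamma_b(\beta)$ is nondecreasing in $b$. The maximum in (3) is attained, and every maximizer satisfies $\beta\ge c_b\ge7/24$. Moreover,*
$$(1-0.86^b)/\kappa\le c_b\le1/\kappa.$$

For example, $\Gamma_1(\beta)=\frac{\beta}{1+\beta}(1-\beta^{1+1/\beta})$. Numerically, $c_1\approx0.292$, $c_2\approx0.309$, and $c_3\approx0.313$. Corollary 1 and Proposition 1 are proved in Appendix A.

**Theorem 3.** *Let $c_*=\int_0^{\ln2}e^{-t}(1+t)^{-2}\,dt\approx0.3133$. Fix $p\in(0,1)$ and $\varepsilon>0$. On single-discount instances with arbitrary inventories and all $q_{ij}(A)\le p$, an online algorithm has*
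$$\mathsf{ALG}\ge(c_*-2\sqrt p-\varepsilon)\,\mathsf{CL}.$$
*No online algorithm guarantees more than a $1/\kappa$ fraction of $\mathsf{CL}$ on this class.*

### 2.3. A Motivating Example

The following informal calculation explains the constant. Suppose inventories are large and the firm protects a fraction $\beta$ of each item. The adversary first uses cheap add-on demand to exhaust the unprotected stock of some items. It then sends their primary customers, of whom only a fraction $\beta$ can be served.

These customers want much more valuable add-ons, and the acceptable add-ons drop out one at a time in a hidden order. When a fraction $e^{-t}$ of them remain, even spreading has sold a fraction $\beta t$ of each survivor. Sales stop at $1-\beta$, so the ratio is
$$\int_0^{(1-\beta)/\beta}\beta e^{-t}\,dt=\beta\big(1-e^{-(1-\beta)/\beta}\big).$$
Its maximum is $1/\kappa$.

The firm could do better here by protecting cheap items more than expensive ones. To prevent this, the expensive items must in turn be primary items for a further tier.

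### 2.4. Upper Bound on the Competitive Ratio

Fix integers $b,D,K$, a tolerance $\eta>0$, prices $\gamma_1,\dots,\gamma_D\in P$, and positive rationals $\omega_1,\dots,\omega_D$ with sum 1. Write $v_k=(D-k+1)/D$ and $\bar\gamma=\frac1D\sum_k\gamma_k$.

**Items.** Every item has $b$ units. For $h=1,\dots,K$, tier $h$ has $D$ blocks of $M_h$ items each. Tier 0 has one block.

Each item of tier $h-1$ has a label $(k,T)$, where $k\in\{1,\dots,D\}$ and $T$ is a set of $D-k+1$ blocks of tier $h$. In each block, a fraction $\omega_k$ of the items have first coordinate $k$, divided equally among the possible sets $T$. We choose the block sizes from tier $K$ downward, so large that every label occurs at least $M_h$ times in each block of tier $h-1$.

**Choices and prices.** A customer whose primary item is in tier $h-1$ and has label $(k,T)$ may be shown any subset of one block in $T$. She buys each displayed item with probability $1/M_h$, at price $\alpha_h\gamma_k$.

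The full price in tier $h$ is $\alpha_h\rho_m$. We set $\alpha_0=0$ and choose each later $\alpha_h>0$ so large that all stock in lower tiers is worth at most $\eta\alpha_h$. The assumptions of Section 2.1 hold.

**Arrivals.** Independently for each tier $h\ge1$, order its blocks uniformly at random as $B^h_1,\dots,B^h_D$. Let $B^0_D$ be the block of tier 0.

Phase $h$ has $D$ stages. In stage $k$, choose $M_h$ distinct items uniformly from those in $B^{h-1}_D$ with label $(k,\{B^h_k,\dots,B^h_D\})$, and send $b$ customers for each. The phases occur in order, and the sequence may end after any phase.

Fix an online algorithm and a phase $h$. Let $s_k$ be the expected fraction of stage-$k$ customers who are served. Let $x_k$ be the expected fraction of the stock of $B^h_D$ sold by the end of stage $k$, with $x_0=0$. Put $f_h=1-x_D$ and $f_0=1$.

**Lemma 1.** *If the block sizes are large enough, the following hold for every algorithm and phase.*

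1. *The expected add-on revenue of the phase is $\alpha_hDM_hb\,V$, where $V=\sum_k\gamma_kv_k(x_k-x_{k-1})$.*
2. *$0\le x_k-x_{k-1}\le s_k/(Dv_k)$.*
3. *$x_k\le H_b\big(\sum_{l\le k}s_l/(Dv_l)\big)+\eta$.*
4. *$\sum_k\omega_ks_k=f_{h-1}$.*

**Proof.** Given the history through stage $k$, the block $B^h_D$ is uniform among the $Dv_k$ blocks eligible in that stage. In expectation, it therefore receives a fraction $1/(Dv_k)$ of the stage's sales and of its nonempty offers. The stage has $M_hb$ customers, which gives parts 1 and 2.

For part 3, draw in advance for each block a sequence of independent, uniformly random requests for its items. The $t$th customer shown part of the block buys the $t$th request if it is displayed. Let $F(\ell)$ be the fraction of the block's stock that would be sold if the first $\lfloor\ell M_hb\rfloor$ requests were filled while stock lasted. After that many offers, the algorithm has sold at most the fraction $F(\ell)$.

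As $M_h\to\infty$, the Poisson limit gives $\mathbb EF(\ell)\to H_b(\ell)$. Changing one request changes $F(\ell)$ by at most $1/(M_hb)$, so the variance of $F(\ell)$ is at most $\ell/(M_hb)$. Both $F$ and $H_b$ are monotone with values in $[0,1]$, and $H_b$ is continuous with limit 1. Hence $\mathbb E\sup_\ell|F(\ell)-H_b(\ell)|\to0$. Choose $M_h$ to make this at most $\eta/D$ for each block.

Let $\ell_kM_hb$ be the number of offers from $B^h_D$ through stage $k$. Then $x_k\le\mathbb EH_b(\ell_k)+\eta$ and $\mathbb E\ell_k\le\sum_{l\le k}s_l/(Dv_l)$. Jensen's inequality gives part 3.

Finally, a random primary item of stage $k$ is uniform among the items of $B^{h-1}_D$ with first coordinate $k$, conditionally on the earlier phases. It serves as many customers as it had units left after phase $h-1$. Weighting by $\omega_k$ gives part 4. ∎

**Lemma 2.** *Let $C,\mu\ge0$. Suppose that all $x,s\in[0,1]^D$ satisfying parts 2 and 3 of Lemma 1 also satisfy*
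$$V\le C+\mu\Big(\sum_k\omega_ks_k+x_D-1\Big).\tag{4}$$
*If $K\ge\mu/\eta$, no online algorithm has ratio above $(C+2\eta)/\bar\gamma$ on the instance. Against $\mathsf{CL}$, the same bound holds after division by $1-1/(2\sqrt b)$.*

**Proof.** In phase $h$, inequality (4) reads $V\le C+\mu(f_{h-1}-f_h)$. The differences sum to at most 1, so some phase $h$ has $V\le C+\eta$. End the sequence after that phase. Including all revenue from lower tiers, the algorithm earns at most $\alpha_hDM_hb(C+2\eta)$ in expectation. It therefore earns at most this much on some fixed sequence.

On every such sequence, the LP can ignore the earlier phases and show $B^h_k$ throughout stage $k$. This earns at least $\alpha_hDM_hb\bar\gamma$.

A clairvoyant policy can offer nothing before phase $h$ and then show the remaining items of $B_k^h$ in stage $k$. Each item faces binomial demand with mean $b$ and variance at most $b$, so it sells at least $b-\sqrt b/2$ units in expectation. ∎

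Appendix A verifies (4) for two choices of parameters, which proves all three upper bounds.

## 3. Algorithms

Let $N_j$ and $S_j$ count the units of item $j$ sold as an add-on and as a primary item. At the end of any run,
$$S_j=a_j\ \text{ if $j$ is in stock},\qquad S_j=b_j-N_j\ \text{ otherwise}.\tag{5}$$

### 3.1. Bid Prices for Large Inventories

Let $\zeta$ attain (2), write $u_k=u_k(\zeta)$, and put $\beta=1/(1+\sum_ku_k)$. Then $c(P)=\zeta\beta<\beta$.

Let $\xi_k=\beta(u_1+\dots+u_k)$, so that $\xi_0=0$ and $\xi_m=1-\beta$. Define
$$\varphi(x)=\rho_ke^{(x-\xi_k)/\beta}\quad\text{for }x\in(\xi_{k-1},\xi_k],$$
and $\varphi(x)=\infty$ for $x>1-\beta$. On the $k$th interval, $\varphi$ rises from $(1-\zeta)\rho_k+\zeta\rho_{k-1}$ to $\rho_k$. Thus $\varphi$ is nondecreasing.

**Algorithm 1.** When a customer of type $i$ is served, give each item $j$ in stock the weight
$$w_{ij}=\alpha_j\Big(\rho_{ij}-\varphi\Big(\frac{N_j+1}{b_j}\Big)\Big)^+,$$
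and give all other items weight zero. Show an assortment maximizing $\sum_jw_{ij}q_{ij}(A)$.

This rule maintains $N_j\le(1-\beta)b_j$.

### 3.2. Offering Assortments with an Exponential Clock

Our other two algorithms are for single-discount instances. They maintain a load $\lambda_j$, initially zero, and a weight $\bar w_j\ge0$ for each item. Weights never increase, and they are zero for items out of stock. They change only at a sale or when a load reaches one of finitely many grid points.

**Procedure 1.** When a customer of type $i$ is served:

1. Draw an independent exponential variable $E$ with mean 1.
2. During the virtual time interval $[0,E]$, keep a current assortment $A$ maximizing $\sum_jr'_j\bar w_jq_{ij}(A)$. Raise each $\lambda_j$ at rate $q_{ij}(A)$, and recompute $A$ at grid points.
3. Show the assortment that is current at time $E$.

Join the customers' intervals into a single time axis. Let $\mathrm{val}_i$ be the maximum in step 2 for type $i$, computed with the weights at the end of the run.

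**Lemma 3.** *The process $N_j$ jumps with intensity equal to the growth rate of $\lambda_j$, and no two items jump together. Moreover,*
$$\mathbb E\sum_jr'_j\int\bar w_j\,d\lambda_j\ \ge\ \mathbb E\sum_iS_i\,\mathrm{val}_i.\tag{6}$$

**Proof.** The current interval ends at rate 1. When it ends, at most one add-on is bought, and it is $j$ with probability $q_{ij}(A)$. This proves the first statement.

Condition on the history when a customer of type $i$ is served. Until her clock rings, the maximum in step 2 is a deterministic function $v(t)$ of the elapsed time. Her contribution to the left side of (6) is
$$\mathbb E\int_0^Ev(t)\,dt=\int_0^\infty v(t)e^{-t}\,dt=\mathbb Ev(E).$$
Weights never increase, so $v(E)\ge\mathrm{val}_i$. Sum over customers. ∎

### 3.3. Protecting Inventory by Capping Loads

Let $\beta$ attain $c_b$ in (3). Give item $j$ the load cap $\Lambda_j=b_jH_{b_j}^{-1}(1-\beta)$. For $0\le\lambda\le\Lambda_j$, define
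$$W_j(N,\lambda)=\int_0^{\Lambda_j-\lambda}\Pr[N+\Pi(t)<b_j]\,e^{-t/(\beta b_j)}\,dt,\qquad w_j=\frac{W_j}{\beta b_j}.$$
Thus $W_j$ is a discounted count of the add-on sales still possible before the cap. It is nonincreasing in both arguments and 1-Lipschitz in $\lambda$. Also,
$$W_j(N,\lambda)\le b_j-N,\qquad W_j(0,0)=b_j\Gamma_{b_j}(\beta)\ge b_jc_b,\tag{7}$$
where the last inequality uses Proposition 1.

**Algorithm 2.** Divide $[0,\Lambda_j)$ into half-open cells of length at most $\varepsilon\beta b_j$. For an item in stock, let $\bar w_j$ be $w_j$ evaluated at $N_j$ and at the right end of the cell containing $\lambda_j$. Run Procedure 1.

For items in stock, $w_j-\varepsilon\le\bar w_j\le w_j$. The weight vanishes in the last cell, so no load exceeds its cap. Because $H_{b_j}\ge H_1$, we have $\Lambda_j\le b_j\ln(1/\beta)$. The algorithm therefore needs one oracle call per customer and $O(n/\varepsilon)$ further calls in total.

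## 4. Analysis

Fix an arrival sequence and an optimal solution of (1). Both proofs follow three steps.

1. Divide add-on revenue into a credit for the item and a surplus for the customer.
2. Use protection to show that enough customers collect this surplus.
3. Compare with the LP item by item, using primary revenue for items that stock out.

### 4.1. Proof of Theorem 1(a)

Write $c=c(P)$ and $\Phi(x)=\int_0^x\varphi$.

**Lemma 4.** *For $x\in[0,1-\beta]$, $\Delta>0$, and $\rho\in P$,*
$$\Phi(x)+\beta\big(\rho-\varphi(x+\Delta)\big)^+\ge(c-\Delta)\rho.$$

**Proof.** The integral of $\varphi$ over its $l$th interval is $\beta\zeta(\rho_l-\rho_{l-1})$. Hence $\Phi(\xi_l)=c\rho_l$, and
$$\Phi(x')=c\rho_l-\beta(\rho_l-\varphi(x'))\qquad\text{for }x'\in(\xi_{l-1},\xi_l].$$
Let $\rho=\rho_k$ and $x'=x+\Delta$. Recall that $\varphi\le\rho_k$ on $(0,\xi_k]$.

If $x'>\xi_k$, then $\Phi(x)\ge\Phi(\xi_k)-\Delta\rho_k$, which suffices. Otherwise $x'$ lies in an interval $l\le k$, and
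$$\Phi(x')+\beta(\rho_k-\varphi(x'))=c\rho_l+\beta(\rho_k-\rho_l)\ge c\rho_k.$$
Now use $\Phi(x)\ge\Phi(x')-\Delta\rho_k$. ∎

Each add-on sale earns the bid price $\alpha_j\varphi((N_j+1)/b_j)$ plus the current weight. From now on, $N_j$ and $w_{ij}$ denote final values. The bid prices collected by item $j$ total at least $\alpha_jb_j\Phi(N_j/b_j)$.

A served customer's conditionally expected weight is the maximum computed for her. Weights never increase, so for type $i$ this is at least $\max_A\sum_jw_{ij}q_{ij}(A)$. By (5), $S_i\ge\min\{a_i,\beta b_i\}\ge\beta y_i$. Therefore
$$\mathsf{ALG}\ge\mathbb E\sum_j\Big[r_jS_j+\alpha_jb_j\Phi(N_j/b_j)+\beta\sum_iz_{ij}w_{ij}\Big].$$

If $j$ ends in stock, then $S_j\ge y_j$. Using $b_j\ge z_j$ and Lemma 4 with $\Delta=1/b_j$, its bracket is at least
$$r_jy_j+(c-1/b)\sum_ir_{ij}z_{ij}.$$
If $j$ stocks out, then
$$r_jS_j\ge\beta r_jb_j\ge c\Big(r_jy_j+\sum_ir_{ij}z_{ij}\Big).$$
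Summing over $j$ completes the proof. ∎

### 4.2. Two Martingales for Algorithm 2

Define the *protected stock* of item $j$ by
$$G_j(N,\lambda)=\mathbb E\big(b_j-N-\Pi(\Lambda_j-\lambda)\big)^+.$$
It lies in $[0,b_j-N]$, and $G_j(0,0)=\beta b_j$. Without arguments, $G_j$ and $W_j$ denote values at the end of the run. Put $W_j^0=W_j(0,0)$.

**Lemma 5.** *The variables $G_j$ are pairwise uncorrelated, with mean $\beta b_j$ and variance at most $b_j$. Furthermore,*
$$\mathbb EN_j=W_j^0-\mathbb EW_j+\mathbb E\int w_j\,d\lambda_j.\tag{8}$$

**Proof.** Let
$$\mathcal Lf(N,\lambda)=\partial_\lambda f(N,\lambda)+f(N+1,\lambda)-f(N,\lambda).$$
By Lemma 3, $f(N_j,\lambda_j)-\int\mathcal Lf\,d\lambda_j$ is a martingale whenever $f$ is continuously differentiable in $\lambda$. It is bounded because loads are capped, so we may stop it at the end of the run.

We have $\mathcal LG_j=0$, so protected stock is a martingale. It has finite variation and jumps of size at most 1, and different items never jump together. Their quadratic covariations therefore vanish, and $\operatorname{Var}G_j\le\mathbb EN_j\le b_j$.

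Next put $F_N(t)=\Pr[N+\Pi(t)<b_j]$. Then $F_N'=F_{N+1}-F_N$, and $F_N(0)=1$ for $N<b_j$. Integrating the derivative of $F_N(t)e^{-t/(\beta b_j)}$ over $[0,\Lambda_j-\lambda]$ gives
$$\mathcal LW_j=w_j-1\qquad\text{for }N<b_j.$$
Load grows only while $N_j<b_j$, and $\mathbb E\lambda_j=\mathbb EN_j$. This proves (8). ∎

The next lemma measures how much of the LP's demand for item $j$ the protected stocks can deliver. Put
$$Z_j=\sum_iz_{ij}\frac{G_i}{\beta b_i},\qquad \bar Z_j=\min\{Z_j,\,b_j-y_j\}.$$

**Lemma 6.** *We have $\mathbb EZ_j=z_j$ and $\mathbb E\bar Z_j\ge z_j-8\sqrt\delta\,(y_j+z_j)$.*

**Proof.** The mean follows from Lemma 5. Since $z_{ij}\le\delta b_jy_i\le\delta b_jb_i$ and $\beta\ge1/4$,
$$\sigma^2:=\operatorname{Var}Z_j\le\sum_i\frac{z_{ij}^2}{\beta^2b_i}\le16\,\delta b_jz_j.$$
Let $g=b_j-y_j-z_j\ge0$. Then $z_j-\mathbb E\bar Z_j=\mathbb E(Z_j-z_j-g)^+$.

If $g\ge b_j/2$, the inequality $(t-g)^+\le t^2/(4g)$ bounds this by $8\delta z_j$. Otherwise $y_j+z_j>b_j/2$, and it is at most
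$$\sigma/2\le2\sqrt\delta\,b_j\le4\sqrt\delta\,(y_j+z_j).\qquad∎$$

### 4.3. Proof of Theorem 2(a)

Let $I_j$ indicate that item $j$ ends in stock. Both $G_j$ and $W_j$ are at most $b_j-N_j$, so (5) gives
$$S_j\ge y_j\frac{G_j}{b_j}+(1-I_j)(b_j-y_j)\frac{W_j}{b_j}.\tag{9}$$
The final weights satisfy $y_i\,\mathrm{val}_i\ge\sum_jr'_j\bar w_jz_{ij}$. Using the first term of (9),
$$\sum_iS_i\,\mathrm{val}_i\ \ge\ \sum_jr'_j\bar w_j\beta Z_j\ \ge\ \sum_jr'_jZ_j\Big(I_j\frac{W_j}{b_j}-\varepsilon\Big).\tag{10}$$

Bound add-on revenue by (8), (6), and (10). Bound primary revenue by (9) and $r_j\ge r'_j$. Since $I_jZ_j+(1-I_j)(b_j-y_j)\ge\bar Z_j$, we obtain
$$\mathsf{ALG}\ge\sum_j\Big(\beta r_jy_j+r'_j\,\mathbb E\Big[W_j^0-W_j+\frac{\bar Z_j}{b_j}W_j\Big]-\varepsilon r'_jz_j\Big).$$
Now $W_j\le W_j^0$ and $\bar Z_j\le b_j$. The expression in square brackets is thus at least $\bar Z_jW_j^0/b_j\ge c_b\bar Z_j$. Lemma 6 and $\beta\ge c_b$ give
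$$\mathsf{ALG}\ge\big(c_b-8c_b\sqrt\delta-\varepsilon\big)\mathsf{OPT}.$$
Finally, $8c_b\le8/\kappa<3$. ∎

## 5. Comparison with the Clairvoyant Policy

We now prove the guarantee in Theorem 3. Let $L=\ln2$, and for $\ell\in[0,L]$ define
$$g(\ell)=e^\ell(1+\ell)^2\int_\ell^L\frac{e^{-t}}{(1+t)^2}\,dt,\qquad\psi(\ell)=\frac{2g(\ell)}{1+\ell}.$$
We have $g(0)=c_*<1/3$ and $g'=g+\psi-1\le3g-1$. Thus $g$ and $\psi$ decrease to zero, with $g\le c_*$ and $\psi\le2c_*<1$. Differentiation also gives $\psi'=(2g+\psi-2)/(1+\ell)\ge-2$ and
$$\theta(\ell):=\int_0^\ell(1-\psi(t))e^{-t}\,dt=c_*-g(\ell)e^{-\ell}.\tag{11}$$

**Algorithm 3.** Keep a separate load for each unit of each item. Divide $[0,L)$ into half-open cells of length at most $\varepsilon/2$, and let $\bar\psi$ be $\psi$ evaluated at the right end of the current cell. For an item in stock, let $\bar w_j$ be the largest value of $\bar\psi$ among its units not yet sold as add-ons. Run Procedure 1, assigning the item's load and any add-on sale to a unit attaining this maximum. Primary sales reduce the stock but are not assigned to particular units.

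**A coupling.** Give each unit $e$ an independent exponential threshold $\tau_e$ with mean 1. By memorylessness, the following describes Procedure 1 in distribution. A customer's interval ends with a sale when some unit's load reaches its threshold. It ends without a sale when an independent clock of rate $1-\sum_jq_{ij}(A)$ rings first.

Represent an optimal clairvoyant policy in the same way, with the same thresholds and its own no-purchase clocks. It holds its assortment fixed during each interval and loads one unsold unit of each displayed item. It also hands a particular unsold unit to each primary customer.

Fix a unit $e$ of item $j$, and condition on all randomness except $\tau_e$. Let $\ell_e\le L$ and $Y_e$ be its final loads under the algorithm and the clairvoyant when $\tau_e=\infty$. A run does not depend on $\tau_e$ until the load reaches it. The actual loads are therefore $\min\{\tau_e,\ell_e\}$ and $Y_e^*=\min\{\tau_e,Y_e\}$. The clairvoyant sells $e$ as an add-on with probability $\mathbb E(1-e^{-Y_e})=\mathbb EY_e^*$.

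Put $r'_e=r'_j$ and
$$X_e=\mathbf 1\{\tau_e>\ell_e\},\qquad O_e=X_e(1-I_j),\qquad Q_e=X_eI_j\,\psi(\ell_e).$$
The final weight of item $j$ is at least $Q_e-\varepsilon$. Use subscripts "prim" and "add" for the two kinds of expected revenue. By (5), $\sum_er'_e\mathbb EO_e\le\mathsf{ALG}_{\rm prim}$.

**Counting served customers.** For each customer $t$ served by the clairvoyant, let $U_t$ indicate that the threshold of her primary unit exceeds its load under the clairvoyant by more than $L$. Given the clairvoyant's past and the earlier indicators, $U_t$ is a fair coin. It has no effect on the clairvoyant's future.

If $U_t=1$, the algorithm never sells that unit as an add-on. By (5), $S_i\ge\sum_{t\text{ of type }i}U_t$. In particular, $\mathsf{ALG}_{\rm prim}\ge\mathsf{CL}_{\rm prim}/2$.

Let $q_{te}$ be the rate at which the clairvoyant loads $e$ for customer $t$, and let $E_t$ be the length of her interval. Put
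$$Z_e=\sum_tU_tq_{te},\qquad \Delta_e=Z_e-\tfrac12Y_e^*=\sum_tq_{te}\big(U_t-\tfrac12E_t\big).$$
Given the past, $U_t$ and $E_t$ are independent, and $E_t$ is exponential with mean 1. The summands are therefore martingale differences with conditional variance $q_{te}^2/2$. Hence
$$\mathbb E\Delta_e=0,\qquad\mathbb E\Delta_e^2\le\tfrac p2\,\mathbb EY_e^*.\tag{12}$$

**Bounding add-on revenue.** The algorithm sells $e$ as an add-on with probability
$$\mathbb E(1-e^{-\ell_e})=\mathbb E\theta(\ell_e)+\mathbb E\int_0^{\min\{\tau_e,\ell_e\}}\psi(t)\,dt.$$
Apply (6), and compare $\mathrm{val}_i$ with each assortment that the clairvoyant shows to type $i$. This gives
$$\mathsf{ALG}_{\rm add}\ge\sum_er'_e\,\mathbb E\big[\theta(\ell_e)+Z_e(Q_e-\varepsilon)\big].\tag{13}$$

Conditionally on all randomness except $\tau_e$,
$$(1+\ell_e)e^{-\ell_e}-e^{-Y_e}\le\mathbb E[Y_e^*X_e]\le(1+\ell_e)e^{-\ell_e},$$
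because $Y_e^*=\tau_e-(\tau_e-Y_e)^+$. Under this conditioning, $I_j$ is constant on $\{X_e=1\}$. Write $Q_e=\psi(\ell_e)(X_e-O_e)$, and apply the lower bound to the first term and the upper bound to the second. Using (11), $\psi\le2c_*$, and $g\le c_*$, we get
$$\mathbb E\big[\theta(\ell_e)+\tfrac12Y_e^*Q_e\big]\ge c_*\mathbb EY_e^*-c_*\mathbb EO_e.\tag{14}$$

It remains to bound the term involving $\Delta_e$. Let $A_e=\mathbb E[1-X_e+O_e]$, so that $\sum_er'_eA_e\le\mathsf{ALG}$. The quantity $\psi(0)-Q_e$ lies in $[0,1]$ and is at most
$$1-X_e+O_e+2\min\{\tau_e,\ell_e\}.$$
Since $\mathbb E\min\{\tau_e,\ell_e\}=\mathbb E[1-X_e]$, its second moment is at most $3A_e$. By (12) and the Cauchy–Schwarz inequality,
$$|\mathbb E[\Delta_eQ_e]|=\big|\mathbb E[\Delta_e(\psi(0)-Q_e)]\big|\le\sqrt{\tfrac32\,p\,A_e\,\mathbb EY_e^*}\le\sqrt p\,(A_e+\mathbb EY_e^*).\tag{15}$$

Combining (13)–(15) and adding primary revenue yields
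$$(1+\sqrt p)\,\mathsf{ALG}\ge(c_*-\sqrt p-\varepsilon)\,\mathsf{CL}_{\rm add}+(1-c_*)\,\mathsf{ALG}_{\rm prim}.$$
The last term is at least $c_*\mathsf{CL}_{\rm prim}$, because $(1-c_*)/2\ge c_*$. The guarantee in Theorem 3 follows. ∎

## 6. Conclusions and Future Directions

We have found the optimal competitive ratio against the LP for large inventories with any discount menu, and for every inventory level with single discounts and vanishing probabilities. With large inventories and single discounts, an asymptotically optimal rule protects about 47% of each item and balances the remainder exponentially.

Three questions remain.

1. Is $c_1$ achievable for all single-discount instances? Our only use of small probabilities in Theorem 2(a) is Lemma 6.
2. What is the exact ratio against the clairvoyant policy for small inventories?
3. What is the exact ratio for general menus at a fixed inventory level?

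## Appendix A. Omitted Proofs

**Proof of Corollary 1.** For $P=\{1\}$, substituting $u=-\ln(1-\zeta)$ gives
$$c(P)=\max_{u>0}\frac{1-e^{-u}}{1+u}.$$
The maximizer satisfies $e^u=2+u$, and the value is $e^{-u}=1/\kappa$.

For $k\ge2$, convexity in $\zeta$ gives $\zeta d_k\le u_k(\zeta)\le\zeta\ln(\rho_k/\rho_{k-1})$. Hence
$$\kappa+\sum_{k\ge2}d_k\le\frac1{c(P)}\le\kappa+\ln\frac{\rho_m}{\rho_1}.$$
An instance with price range $R$ has a finite menu in $[1,R]$, obtained by normalizing each item's prices and taking their union. For increasingly fine geometric menus from 1 to $R$, the sum on the left tends to $\ln R$. Apply both parts of Theorem 1. ∎

**Proof of Proposition 1.** The variable $\Pi(b\ell)/b$ is distributed as an average of $b$ independent copies of $\Pi(\ell)$. Such averages decrease in convex order, so $H_b$, and hence $\Gamma_b$, is nondecreasing in $b$. Since $H_b(\ell)\le\ell$,
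$$\Gamma_b(\beta)\le\Gamma_\infty(\beta):=\beta\big(1-e^{-(1-\beta)/\beta}\big)\le\min\{\beta,\,1-\beta,\,1/\kappa\}.$$
Thus the maximum is attained in the interior, and any maximizer has $\beta\ge c_b\ge\Gamma_1(1/2)=7/24$.

The function $\Gamma_\infty$ equals $1/\kappa$ at $\beta=1/(\kappa-1)$. Put $a=1-\beta<0.535$. Since $H_b^{-1}(a)\ge a$, the Poisson Chernoff bound gives
$$\Gamma_b(\beta)\ge\int_0^aH_b'(\ell)e^{-\ell/\beta}\,d\ell\ge\frac{\Pr[\Pi(ab)<b]}\kappa\ge\frac{1-(ae^{1-a})^b}\kappa\ge\frac{1-0.86^b}\kappa.\qquad∎$$

In the next two proofs, $o(1)$ refers to $D\to\infty$ and is uniform in $x$ and $s$. Suppose that nonnegative coefficients $\pi_1,\dots,\pi_D$ have a sum tending to $\mu>0$. Then we can choose positive rationals $\omega_k$ with sum 1 such that
$$\sum_k|\pi_k-\mu\omega_k|=o(1).\tag{16}$$

**Proof of Theorem 1(b).** The ratio in (2) tends to zero at both endpoints. At a maximizer $\zeta$, the first-order condition is
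$$\sum_l(e^{u_l}-1-u_l)=1,\tag{17}$$
where we have used $\zeta d_le^{u_l}=e^{u_l}-1$.

Put $\mu=(1-\zeta)\rho_1$ and
$$t_l=\frac{\mu e^{u_l}}{\rho_l}=\frac{\mu}{(1-\zeta)\rho_l+\zeta\rho_{l-1}},\qquad t_{m+1}=0.$$
Then $t_1=1$ and $t_{l+1}\le\mu/\rho_l<t_l$. Define $\gamma(v)=\rho_l$ for $v\in(t_{l+1},t_l]$, and use the stage prices $\gamma_k=\gamma(v_k)$. By summation by parts and (17),
$$\bar\gamma\to\sum_lt_l(\rho_l-\rho_{l-1})=\mu\sum_ld_le^{u_l}=\frac{\mu(1+\sum_lu_l)}\zeta=\frac\mu{c(P)}.$$

Part 2 of Lemma 1 gives
$$V\le\mu x_D+\sum_k\pi_ks_k,\qquad\pi_k=\frac1D\Big(\gamma_k-\frac\mu{v_k}\Big)^+.$$
Again by (17),
$$\sum_k\pi_k\to\sum_l\int_{\mu/\rho_l}^{t_l}\Big(\rho_l-\frac\mu v\Big)dv=\mu\sum_l(e^{u_l}-1-u_l)=\mu.$$
With $\omega$ as in (16), inequality (4) holds for $C=\mu+o(1)$. Apply Lemma 2 with $D$ large and $\eta$ small. ∎

**Proof of Theorem 2(b).** Take $P=\{1\}$, so that $\bar\gamma=1$. Let $\beta$ attain $c_b$, and write $H=H_b$, $L=H^{-1}(1-\beta)$, and $\mu=e^{-L/\beta}$. The condition $\Gamma_b'(\beta)=0$ is
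$$\int_0^LH'(\ell)\frac\ell{\beta^2}e^{-\ell/\beta}\,d\ell=\mu.\tag{18}$$

Summation by parts gives $V=\frac1D\sum_kx_k$. At most $\mu D$ indices have $v_k\le\mu$, so
$$V\le\mu x_D+\frac1D\sum_{k:v_k>\mu}x_k.$$
Put $t_k=\sum_{l\le k}1/(Dv_l)$. Uniformly over $v_k>\mu$, we have $t_k=-\ln v_k+o(1)$. Part 3 of Lemma 1 and the concavity of $H$ give
$$x_k\le H(\beta t_k)+H'(\beta t_k)\sum_{l\le k}\frac{s_l-\beta}{Dv_l}+\eta.$$

Sum these inequalities over $v_k>\mu$ and divide by $D$. The first terms converge to
$$\int_\mu^1H(-\beta\ln v)\,dv=\frac1\beta\int_0^LH(\ell)e^{-\ell/\beta}\,d\ell=c_b-\mu(1-\beta).$$
The second terms have the form $\sum_l\pi_l(s_l-\beta)$ with $\pi_l\ge0$, and by (18),
$$\sum_l\pi_l=\frac1D\sum_{k:v_k>\mu}H'(\beta t_k)\,t_k\to\mu.$$
With $\omega$ as in (16), it follows that
$$V\le c_b+\mu\Big(\sum_k\omega_ks_k+x_D-1\Big)+\eta+o(1).$$
Apply Lemma 2 with $D$ large and $\eta$ small. Taking every $M_h\ge1/\delta$ puts the instance in the required class. ∎

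**Proof of the upper bound in Theorem 3.** Use the instance from the proof of Theorem 1(b) with $P=\{1\}$ and every $M_h\ge1/p$. Apply the last statement of Lemma 2 and let $b\to\infty$. ∎
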